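# An Anti-Folk Theorem for Self-Financing Demand Response Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study demand response with $N$ strategic users who interact every day and may be arbitrarily patient. The generation cost is known, convex, and has an $L$-Lipschitz gradient. User $i$ has quasi-linear preferences over a compact consumption set of diameter $d_i$. We construct a tariff that balances the budget every day, lets each user keep her initial contract, and asks only for quantities. With $N$ opening rounds in which users choose subscriptions, every Bayes–Nash equilibrium loses at most $16L\sum_i d_i^2$ of the first-best daily surplus, in discounted expectation. This is $O(1/N)$ per user when users have bounded size and the cost scales with the population. The bound holds for every common discount factor, under perfect monitoring, for nonconcave valuations, and for arbitrarily correlated persistent types. It requires daily valuation shocks to be private and independent given the types and a public weather state. With $N^2$ rounds the constant tends to $1$ as $N$ grows, and no self-financing voluntary program can guarantee a constant below $1/2$. Every such program that repeats a fixed finite one-day mechanism has, with patient users, a worst-case loss larger by a factor of order $N$. If valuations and costs are constant, meter readings alone give the first bound from day $N$ on.

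## I. Introduction

Demand response (DR) programs use prices to align the consumption of users with the cost of generation. Barreto, Mojica-Nava, and Quijano [1], [2] showed that average cost pricing leads to a tragedy of the commons. They proposed incentives that restore efficiency while users report only their consumption and receive only the total demand.

The incentives of [1] require an external subsidy, and their convergence is established for myopic users. That paper leaves open how users fare relative to the inefficient equilibrium they are asked to leave. It also names large populations, renewable generation, discrete appliances, and interdependent time intervals as matters outside its analysis.

Myopia is the most delicate of these restrictions. A DR program is played every day, and a broadcast of the exact total demand can reveal a single user's deviation. Patient users can then enforce wasteful behavior through threats, as in the folk theorem [3]. An efficient one-day game therefore says little about the equilibria of the program.

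In this work we show that a tariff can make these threats ineffective, with no subsidy and no reports of valuations. Users buy permanent subscriptions, and only *changes* in quantity are exposed to current prices. A user whose subscription equals her mean consumption is protected, up to her own price impact, from anything the others do later. We prove that the payoffs users can secure in this way add up to almost the first-best surplus.

### A. Contributions

Let $D=\sum_i d_i^2$. We assume quasi-linear preferences, a common prior and discount factor, and a known convex cost with $L$-Lipschitz gradient. Daily shocks are private and conditionally independent (Assumptions 1 and 2). The results are as follows.

1. We give a budget balanced, voluntary program in which **every** equilibrium has loss at most $16LD$, for **every** discount factor (Theorem 3). The operator needs neither the prior nor the discount factor.
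2. With more opening rounds, the bound becomes $(1+O(N^{-1/2}))LD$. No self-financing voluntary program, whatever its messages, can guarantee less than $LD/2$ (Theorem 1).
3. Every self-financing voluntary program that repeats a fixed finite one-day mechanism has a worst-case loss of order at least $N\cdot LD$ with patient users (Theorem 2).
4. If valuations and costs are constant, a version that uses only meter readings has loss at most $16LD$ from day $N$ on (Theorem 4). In the model of [1], with bounded consumption and an interior average cost equilibrium as the starting point, every user strictly gains (Proposition 2).

### B. Related Literature

Moulin [4] characterized the one-shot cost sharing rules whose equilibrium demands are efficient. They can be budget balanced exactly when the cost is a polynomial of degree less than $N$. Sandholm [5] obtained efficiency under myopic adjustment. Neither result controls the equilibria of patient users.

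The anti-folk theorems of [6]–[8] rely on individual deviations being hard to detect, and they need the population to be large relative to the users' patience. Our result comes from the design of the game. It allows perfect monitoring and is uniform in the discount factor.

Efficiency of all equilibria in large markets is proved in [9], [10] for one-shot bidding games. Like those works, we add up the payoffs of individual deviations. Such arguments generally need independent types, unless each deviation can be computed from the user's own type [11]. Our users cannot compute their efficient quantities. We instead construct deviations with optimistic online gradient steps [12], [13], and let the tariff's rebate pay for the learning errors.

In dynamic mechanism design, [14], [15] make all equilibria nearly efficient for patient agents by giving each agent a guaranteed payoff. We use the same principle, but their mechanisms require the distribution of valuations. The long-run results of [16]–[18] concern limiting outcomes rather than discounted surplus.

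The components of our tariff have precedents. Purchased baselines in real-time pricing are discussed in [19], [20], market makers that price changes in position in [21], and repeated forward trading in [22]. Markov equilibria of a market maker for energy sharing are studied in [23]. To our knowledge, the uniform bound over equilibria, priors, and discount factors is new.

### C. Organization of the Paper

Section II presents the model and two lower bounds. Section III introduces the mechanism and the main theorem. Section IV treats the version based on meter readings, and Section V specializes the bounds to large populations. Section VI concludes. All proofs are in the Appendix.

## II. Problem Statement

### A. Electricity System Model

An operator serves users $\mathcal P=\{1,\dots,N\}$, with $N\ge2$, on days $t=1,2,\dots$. A day has $T$ time intervals. User $i$ consumes a vector $q_i^t$ in a nonempty compact set $X_i\subset\mathbb R^T$ of Euclidean diameter $d_i$. The set may be finite. We write
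$$S_i=\operatorname{conv}X_i,\qquad D=\sum_i d_i^2 .$$

At the start of day $t$, everyone observes a state $w^t$ in a finite set $\Omega$, which we call the *weather*. Supplying the total demand $Q^t=\sum_iq_i^t$ costs $C_{w^t}(Q^t)$.

**Assumption 1.** Each $C_w$ is publicly known. On $S_1+\dots+S_N$ it is convex and differentiable, and its gradient is $L$-Lipschitz, with $L>0$.

For each $w$, user $i$ holds an *initial contract* consisting of a consumption $s_i^0(w)\in X_i$ and a daily bill $b_i^0(w)$. These contracts cover the cost:
$$\sum_i b_i^0(w)=C_w\Big(\sum_i s_i^0(w)\Big).$$
The average cost equilibrium of [1] is an example.

**Assumption 2.**

1. At the outset, nature draws the types $\theta_1,\dots,\theta_N$, the initial contracts, and the whole weather sequence from an arbitrary common prior. The type sets are countable.
2. On day $t$, the valuation $v_i^t:X_i\to\mathbb R$ is drawn from a finitely supported distribution $F_i(\theta_i,w^t)$ over continuous functions. Given nature's initial draw, these draws are independent across users and of all earlier events. Only user $i$ sees $v_i^t$ before the choices of day $t$.
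3. Valuations and initial bills are uniformly bounded.

Valuations need not be concave, monotone, or separable across intervals. Each user knows her type, her contract, her own past, and the operator's broadcasts. Before each opening round and each daily draw, she may receive further signals about nature's initial draw and about past play. Signals may be correlated across users. Thus perfect monitoring and private weather forecasts are both allowed.

### B. Market Equilibrium

A *program* is a game form that determines consumptions $q_i^t$ and bills $B_i^t$. It may depend on the costs, the consumption sets, and the initial contracts. It may not depend on the types or the prior.

**Definition 1.** A program is *self-financing* if $\sum_iB_i^t\ge C_{w^t}(Q^t)$ on every day of every play, and *budget balanced* if equality always holds. It is *voluntary* if each user has an *exit strategy* that gives $q_i^t=s_i^0(w^t)$ and $B_i^t\le b_i^0(w^t)$ on every day, whatever the others do.

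Users share a discount factor $\delta\in(0,1)$. Their daily and discounted surpluses are
$$u_i^t=v_i^t(q_i^t)-B_i^t,\qquad V_i^t=(1-\delta)\sum_{k\ge t}\delta^{k-t}u_i^k .$$
An *equilibrium* is a Bayes–Nash equilibrium in measurable behavior strategies, with payoffs $\mathbb E V_i^1$. Our upper bounds therefore also apply to every refinement of this concept.

The first-best surplus of day $t$ is
$$W^t=\max_{q\in\prod_iX_i}\Big\{\sum_i v_i^t(q_i)-C_{w^t}\Big(\sum_iq_i\Big)\Big\}.$$
The *loss from day $t$* is
$$\mathcal L_t=\mathbb E\Big[(1-\delta)\sum_{k\ge t}\delta^{k-t}W^k-\sum_iV_i^t\Big],$$
and the *loss* is $\mathcal L_1$.

### C. Electricity System Inefficiency

Both lower bounds use a single weather state and
$$T=1,\qquad X_i=\{0,d\},\qquad C(Q)=LQ^2/2. \tag{1}$$
Here $D=Nd^2$. The first bound applies to programs with arbitrary messages and memory.

**Theorem 1.** *Consider (1) with $N$ even. There are initial contracts and constant, commonly known valuations such that every self-financing voluntary program has, for every $\delta$, an equilibrium with $\mathcal L_t\ge LD/2$ for all $t$.*

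Call a voluntary program *memoryless* if it applies the same one-day mechanism every day. In that mechanism, users send simultaneous messages from finite sets, each containing an exit message. The outcome may be random.

**Theorem 2.** *Consider (1) with $N\ge33$ and zero initial contracts. For every self-financing, voluntary, memoryless program there is an economy satisfying Assumption 2, with commonly known types and publicly observed past messages, in which the following holds. For all $\delta$ sufficiently close to $1$, some equilibrium has*
$$\mathcal L_1\ge \tfrac18\lfloor N/33\rfloor^2Ld^2 .$$

The two lower bounds differ by a factor of order $N$. We show next that the smaller order is attainable.

## III. Subscription-Based Mechanism

### A. The Mechanism

Fix a slope $\kappa>L$ and put $\sigma=\kappa-L/2$. Suppose that the users' quantities total $G$ and change by $x=(x_1,\dots,x_N)$, with $\Delta=\sum_ix_i$. In state $w$, the operator prices the changes at
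$$\pi=\nabla C_w(G)+\kappa\Delta .$$
It returns the excess of revenue over added cost in equal shares. The resulting charge to user $i$ is
$$\tau_i^w(x;G)=\pi\cdot x_i-\frac1N\big[\pi\cdot\Delta-C_w(G+\Delta)+C_w(G)\big]. \tag{2}$$

The *subscription program* applies this rule in two phases.

**Opening rounds.** In rounds $r=1,\dots,K$, users simultaneously choose subscriptions $s_i^r(w)\in S_i$, one for each $w$. The operator broadcasts the totals $G^r(w)=\sum_is_i^r(w)$, starting with $G^0(w)$. It updates the daily fees by
$$b_i^r(w)=b_i^{r-1}(w)+\tau_i^w\big(s^r(w)-s^{r-1}(w);G^{r-1}(w)\big).$$

**Daily operation.** Subscriptions are now permanent. On day $t$, users simultaneously choose $q_i^t\in X_i$. With $w=w^t$, user $i$ pays
$$B_i^t=b_i^K(w)+\tau_i^w\big(q^t-s^K(w);G^K(w)\big).$$

### B. Mechanism Properties

**Proposition 1.** *Under Assumption 1, the charges satisfy $\sum_i\tau_i^w=C_w(G+\Delta)-C_w(G)$ and*
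$$\tau_i^w(x;G)\le\big(\nabla C_w(G)+\kappa\Delta\big)\cdot x_i-\frac{\sigma}{N}|\Delta|^2 . \tag{3}$$
*The subscription program is budget balanced and voluntary.*

Define
$$\Lambda(K)=\Big[\kappa+\frac{\kappa^2}{\kappa-L}\Big(\frac4N+\frac{3N}{2K}\Big)\Big]D .$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. For every $\delta\in(0,1)$, every equilibrium of the subscription program satisfies*
$$\mathcal L_1\le\Lambda(K).$$
*In particular:*

1. *If $\kappa=2L$ and $K=N$, then $\mathcal L_1\le16LD$.*
2. *If $\kappa=(1+N^{-1/2})L$ and $K=N^2$, then $\mathcal L_1\le(1+O(N^{-1/2}))LD$, with an absolute implied constant.*

*More generally, a strategy profile at which no user can gain more than $\varepsilon$ has loss at most $\Lambda(K)+N\varepsilon$.*

By Theorem 1, the second bound is within a factor $2+o(1)$ of the best guarantee of any self-financing voluntary program.

The proof considers a user who follows the equilibrium until some round, chooses one last subscription, and then consumes that amount on average. Later price movements do not hurt her in expectation, because the others cannot predict her daily departure from the subscription.

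The difficulty is to choose that subscription. The user knows neither her efficient consumption nor the price of the coming round, and that price may be correlated with her type. She therefore learns a target while following the equilibrium. Learning is costly when the total subscription moves sharply, but such movements also produce a large rebate in (3). Lemma 1 in the Appendix shows that, summed over users, the rebate covers this cost along every sequence of subscriptions.

Next we compare each user's surplus with the average cost equilibrium. This is the comparison raised in [1], made here for our program.

**Proposition 2.** *Let Assumption 1 hold with $T=1$, one weather state, and $X_i=[0,d_i]$. Let the valuations be constant, concave, and differentiable, and write $C(Q)=Qp(Q)$. Suppose that the initial contracts are given by a Nash equilibrium $\xi$ of average cost pricing, with $0<\xi_i<d_i$ for all $i$ and $p'(\sum_j\xi_j)>0$. Then each user can guarantee a daily surplus strictly above her surplus at $\xi$, whatever the others do. Her expected discounted surplus is therefore strictly higher in every equilibrium.*

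**Remark 1.** We do not prove that equilibria exist for arbitrary compact action sets. One may, however, restrict subscriptions to finite $h$-nets containing the initial contracts. The right side of (3) is Lipschitz on the relevant bounded sets. Rounding the deviator's subscription thus adds only $O(h)$ to Theorem 3, with a constant depending on the instance. If the consumption sets, types, possible contracts, and signals at each stage are also finite, an equilibrium exists by the truncation argument of [24].

## IV. Decentralized Implementation With Meter Readings

Suppose now that there is one weather state and that each valuation $v_i$ is constant over time, though possibly private. Then yesterday's consumption can serve as today's subscription.

The *metered program* has no opening rounds. Starting from $q^0=s^0$ and $B^0=b^0$, it bills
$$B_i^t=B_i^{t-1}+\tau_i\big(q^t-q^{t-1};Q^{t-1}\big)$$
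and broadcasts each total $Q^t$. As in [1], each user sends and receives one number per time interval. Propositions 1 and 2 hold for this program with the same proofs, so it never uses a subsidy.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, with one weather state and constant valuations. For every $\delta\in(0,1)$ and every equilibrium of the metered program, $\mathcal L_t$ is nonincreasing and*
$$\mathcal L_t\le\Lambda(t)\qquad\text{for all }t\ge1 .$$
*In particular, if $\kappa=2L$, then $\mathcal L_t\le16LD$ for $t\ge N$. If $\Gamma$ bounds the loss of total surplus on any single day, then also $\mathcal L_1\le\Lambda(t)+(1-\delta^{t-1})\Gamma$.*

The number of days needed to reach the bound does not depend on patience. With concave valuations, a standard argument of the kind used in [17] also recovers exact efficiency in the limit.

**Proposition 3.** *In the setting of Theorem 4, suppose that the sets $X_i$ are convex and the valuations are concave. Then, in every equilibrium, $\mathbb E[W^t-\sum_iu_i^t]\to0$.*

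## V. Large Populations

Let $d_i=d$, and let generation grow with the population, so that $C_w(Q)=Nc_w(Q/N)$ with $\nabla c_w$ being $\ell$-Lipschitz. Then $L=\ell/N$ and $LD=\ell d^2$. With $\kappa=2L$ and $K=N$, the loss of the whole society is bounded independently of $N$.

The table gives the worst-case loss per user, under the assumptions of the theorem cited.

| Program | Loss per user |
|---|---|
| Any self-financing voluntary program (Theorem 1) | at least $\ell d^2/(2N)$ |
| Subscription program, $\kappa=2L$ (Theorem 3) | at most $\ell d^2(10/N+6/K)$ |
| Metered program from day $t$, $\kappa=2L$ (Theorem 4) | at most $\ell d^2(10/N+6/t)$ |
| Any memoryless program, patient users (Theorem 2) | at least $(1-o(1))\ell d^2/8712$ |

## VI. Conclusions and Future Directions

Repeating a one-day tariff can leave a constant loss per user when users are patient. Permanent subscriptions reduce this loss to order $1/N$ in every equilibrium, with exact budget balance and no reports of valuations. This order is optimal.

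The best asymptotic constant lies between $1/2$ and $1$, and we do not determine it. It is also open whether a similar bound holds when private shocks remain correlated across days after conditioning on types and weather.

### A. Limitations

Users are risk neutral and can commit to permanent fees. Bills may be negative. The initial contracts are taken as given, so they should be fixed before users can anticipate the program. Costs with kinks are excluded, as are common daily shocks that the operator cannot observe. Each opening round uses $T|\Omega|$ numbers per user. Finally, the lower bounds concern Bayes–Nash equilibria, and we do not claim that those equilibria are perfect.

## VII. Appendix

### Proof of Theorem 1

Half of the users start at $0$ and the other half at $d$. Put $G=Nd/2$ and $p=LG$, and let the initial bills be equal. Users starting at $0$ have valuation $(p+Ld/2)q$. The others have valuation $(p-Ld/2)q$.

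Let everyone use her exit strategy. Suppose that user $i$ alone deviates, and that on some day her consumption differs by $x$ from her initial one. The others pay at most their initial bills. By self-financing, her bill exceeds her initial bill by at least
$$C(G+x)-C(G)=px+Lx^2/2 .$$
For each feasible $x$, this equals her change in valuation. She cannot gain, so the profile is an equilibrium.

Exchanging the consumptions of the two halves leaves the cost unchanged and raises the total valuation by $(N/2)Ld^2=LD/2$. At least this amount is lost every day. ∎

### Proof of Theorem 2

Choose units so that $L=d=1$, and put $m=\lfloor N/33\rfloor$. A *buyer* values one unit at $2m$ or $4m$, with equal probability and independently each day. Other users value it at $0$. Every one-day game below is a finite Bayesian game and has a mixed equilibrium.

*Step 1: a threat.* Let $\alpha^*$ be a one-day equilibrium when all $N$ users are buyers, and let $a_i$ be user $i$'s expected payoff in it. Exit gives $a_i\ge0$. Self-financing gives
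$$\sum_ia_i\le\max_k\{4mk-k^2/2\}=8m^2 .$$
Let $\mathcal B$ consist of $m$ users with the smallest $a_i$. Then
$$a_i\le\frac{8m^2}{N-m+1}<\frac m4\qquad(i\in\mathcal B). \tag{4}$$
By imitating the message distributions of $\alpha^*$, the others can hold buyer $i$ to $a_i$ per day.

Consider the economy whose buyers are exactly $\mathcal B$. Compared with serving all of $\mathcal B$, leaving $k$ buyers unserved forfeits at least $2mk$ in value and saves at most $mk$ in cost. Such a day has loss at least $mk$.

*Step 2: a one-day equilibrium.* Let $\alpha$ be a one-day equilibrium of this economy. Let $x_i$ be the probability that buyer $i$ is served when her value is $2m$.

If $\sum_{i\in\mathcal B}x_i\le3m/4$, at least $m/8$ buyers are unserved in expectation. Repeating $\alpha$ is then an equilibrium with loss at least $m^2/8$, as required.

Otherwise, the set $R=\{i\in\mathcal B:x_i\ge1/2\}$ has more than $m/2$ members. Under $\alpha$, a member of $R$ earns at least $0$ when her value is low. When it is high, she can imitate her low-value behavior and earn at least $2mx_i\ge m$. Her expected payoff is thus at least $m/2$.

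*Step 3: the repeated game.* Prescribe the following behavior.

- On odd days, the members of $R$ exit. The others play an equilibrium of the resulting one-day game.
- On even days, everyone plays $\alpha$.
- If a member of $R$ fails to exit on an odd day, the others imitate $\alpha^*$ forever.

On this path, every choice other than the prescribed exits is a one-day best response and has no effect on the future.

Let $M$ bound the absolute one-day payoffs. On an odd day, conforming gives a member $i$ of $R$ at least
$$\frac{\delta}{1+\delta}\cdot\frac m2\ge\frac{\delta m}{4}.$$
Deviating and then best responding gives her at most $(1-\delta)M+\delta a_i$. By (4), conforming is better for $\delta$ close to $1$. The one-shot deviation principle, applied to each user's decision problem, shows that the profile is an equilibrium.

Each odd day loses at least $m|R|>m^2/2$, and odd days carry more than half of the discounted weight. Hence $\mathcal L_1\ge m^2/4$. Restoring units completes the proof. ∎

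### Proof of Proposition 1

Summing (2) over users gives the identity. By Assumption 1,
$$C_w(G+\Delta)-C_w(G)\le\nabla C_w(G)\cdot\Delta+\tfrac L2|\Delta|^2 .$$
The bracket in (2) is therefore at least $\sigma|\Delta|^2$, which proves (3).

By induction, $\sum_ib_i^r(w)=C_w(G^r(w))$ for all $r$. Applying the identity once more shows that the daily bills sum to the daily cost.

Finally, (3) gives $\tau_i^w\le0$ whenever $x_i=0$. Keeping the initial subscription and always consuming it is thus an exit strategy. ∎

### Proof of Proposition 2

Put $c=N\kappa^2/(4\sigma)$. Maximizing the right side of (3) over $\Delta$ gives
$$\tau_i(x;G)\le\nabla C(G)\cdot x_i+c|x_i|^2 . \tag{5}$$
Let $G=\sum_j\xi_j$. The first-order condition at $\xi$ gives
$$v_i'(\xi_i)=p(G)+\xi_ip'(G)<p(G)+Gp'(G)=C'(G).$$
Suppose that user $i$ moves to $\xi_i-h$ at her first opportunity and keeps that quantity forever. By (5), her daily gain is at least
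$$v_i(\xi_i-h)-v_i(\xi_i)+C'(G)h-ch^2 .$$
This is positive for small $h>0$. ∎

### A Lemma on Secured Payoffs

Fix the types and a weather state, and omit them from the notation. Let $W^*$ be the expected first-best surplus of a day in this state.

Take any sequence $s^0,\dots,s^K$ in $\prod_iS_i$ and any numbers $b_i^r$ with $\sum_ib_i^r=C(G^r)$, where $G^r=\sum_is_i^r$. Write
$$p^r=\nabla C(G^r),\qquad \Delta_i^r=s_i^r-s_i^{r-1},\qquad \Delta^r=\sum_i\Delta_i^r,\qquad \Delta_{-i}^r=\Delta^r-\Delta_i^r .$$

A *plan* for user $i$ assigns a probability distribution on $X_i$ to each valuation in the support of $F_i$. It generates a random pair $(v,q)$, and its *mean* is $\mathbb Eq$. For $y\in S_i$, define
$$g_i^r(y)=\max_{\text{plans with mean }y}\mathbb E\Big[v(q)-p^{r-1}\cdot(q-s_i^{r-1})-\kappa|q-s_i^{r-1}|^2\Big]-b_i^{r-1}. \tag{6}$$

Plans form a weakly compact convex set, on which the mean and the objective are continuous and affine. Every $y\in S_i$ is the mean of some plan. Hence the maximum is attained, and $g_i^r$ is concave and upper semicontinuous. The maximizers are exactly the plans with mean $y$ that maximize $\mathbb E[v(q)-\kappa|q|^2]$. By the measurable maximum theorem, one can be selected measurably in $y$.

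Put $\gamma=\kappa-L$ and $\eta=\gamma/(2N\kappa^2)$. Starting from $z_i^0=s_i^0$, define
$$y_i^r=\arg\max_{y\in S_i}\Big\{g_i^r(y)-\frac{|y-z_i^{r-1}|^2}{2\eta}\Big\},\qquad z_i^r=\Pi_{S_i}\big(y_i^r-\eta\kappa\Delta_{-i}^r\big), \tag{7}$$
where $\Pi_{S_i}$ is the Euclidean projection. The maximizer is unique by strong concavity. The target $y_i^r$ is a measurable function of user $i$'s type, her own past subscriptions, and the past totals. She therefore knows it before round $r$.

Finally, set
$$J_i^r=g_i^r(y_i^r)-\kappa\Delta_{-i}^r\cdot(y_i^r-s_i^{r-1})+\frac\sigma N\big|\Delta_{-i}^r+y_i^r-s_i^{r-1}\big|^2 . \tag{8}$$
This quantity does not depend on $s_i^r$.

**Lemma 1.** *For every such sequence,*
$$\frac1K\sum_{r=1}^K\sum_iJ_i^r\ge W^*-\Lambda(K).$$

*Proof.* Let $q^*$ be a first-best allocation, as a function of all the day's valuations, and put $\mu_i=\mathbb Eq_i^*\in S_i$.

*Step 1: the benchmark.* The conditional law of $q_i^*$ given $v_i$ is a plan with mean $\mu_i$. Since $|q_i^*-s_i^{r-1}|\le d_i$, equation (6) gives
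$$\sum_ig_i^r(\mu_i)\ge\mathbb E\Big[\sum_iv_i(q_i^*)-C(G^{r-1})-p^{r-1}\cdot\Big(\sum_iq_i^*-G^{r-1}\Big)\Big]-\kappa D .$$
By convexity of $C$,
$$\sum_ig_i^r(\mu_i)\ge W^*-\kappa D. \tag{9}$$

*Step 2: the learning error.* The objective in (7) is $1/\eta$-strongly concave, so
$$g_i^r(y_i^r)\ge g_i^r(\mu_i)+\frac{|\mu_i-y_i^r|^2-|\mu_i-z_i^{r-1}|^2}{2\eta}.$$
Projection onto $S_i$ does not increase the distance to $\mu_i$, so
$$|\mu_i-z_i^r|^2\le|\mu_i-y_i^r|^2+2\eta\kappa\,\Delta_{-i}^r\cdot(\mu_i-y_i^r)+\eta^2\kappa^2|\Delta_{-i}^r|^2 .$$
Combining these and using $\eta\kappa^2/2=\gamma/(4N)$ gives
$$\begin{aligned}
g_i^r(y_i^r)-\kappa\Delta_{-i}^r\cdot(y_i^r-s_i^{r-1})\ge{}& g_i^r(\mu_i)-\kappa\Delta_{-i}^r\cdot(\mu_i-s_i^{r-1})\\
&+\frac{|\mu_i-z_i^r|^2-|\mu_i-z_i^{r-1}|^2}{2\eta}-\frac{\gamma}{4N}|\Delta_{-i}^r|^2 .
\end{aligned} \tag{10}$$
Moreover,
$$\sum_i|\Delta_{-i}^r|^2=(N-2)|\Delta^r|^2+\sum_i|\Delta_i^r|^2\le N|\Delta^r|^2+D. \tag{11}$$

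*Step 3: the price movements.* Define
$$\Phi(a)=\Big|\sum_ia_i\Big|^2-\sum_i|a_i|^2=\sum_{i\ne j}a_i\cdot a_j .$$
Expanding this quadratic form gives
$$\Phi(\mu-s^r)=\Phi(\mu-s^{r-1})-2\sum_i\Delta_{-i}^r\cdot(\mu_i-s_i^{r-1})+\Phi(s^r-s^{r-1}).$$
The last term is at most $|\Delta^r|^2$. Therefore
$$-\kappa\sum_i\Delta_{-i}^r\cdot(\mu_i-s_i^{r-1})\ge\frac\kappa2\big[\Phi(\mu-s^r)-\Phi(\mu-s^{r-1})\big]-\frac\kappa2|\Delta^r|^2 . \tag{12}$$

*Step 4: the rebate.* The vector in the last term of (8) equals $\Delta^r+(y_i^r-s_i^r)$, and $|y_i^r-s_i^r|\le d_i$. For vectors $u,v$ and $0<\lambda<1$,
$$|u+v|^2\ge(1-\lambda)|u|^2-(1/\lambda-1)|v|^2 .$$
Take $\lambda=\gamma/(4\sigma)$, which is at most $1/4$ because $\gamma\le\sigma$. Then
$$\frac\sigma N\sum_i\big|\Delta^r+y_i^r-s_i^r\big|^2\ge\Big(\sigma-\frac\gamma4\Big)|\Delta^r|^2-\Big(\frac{4\sigma^2}{\gamma}-\sigma\Big)\frac DN . \tag{13}$$

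*Step 5: cancellation.* Put
$$P^r=\frac\kappa2\Phi(\mu-s^r)+\frac1{2\eta}\sum_i|\mu_i-z_i^r|^2 .$$
Sum (8) over users and apply (9)–(13). The coefficient of $|\Delta^r|^2$ is
$$\sigma-\frac\gamma4-\frac\gamma4-\frac\kappa2=0 .$$
Since $\gamma\le\sigma\le\kappa$, we also have $4\sigma^2/\gamma-\sigma+\gamma/4\le4\kappa^2/\gamma$. Hence
$$\sum_iJ_i^r\ge W^*-\kappa D-\frac{4\kappa^2D}{\gamma N}+P^r-P^{r-1}. \tag{14}$$

By the Cauchy–Schwarz inequality, $-D\le\Phi(\mu-s^r)\le(N-1)D$. Also, $0\le\sum_i|\mu_i-z_i^r|^2\le D$. Thus
$$P^K-P^0\ge-\frac{\kappa ND}{2}-\frac{\kappa^2ND}{\gamma}\ge-\frac{3\kappa^2ND}{2\gamma}.$$
Averaging (14) over $r=1,\dots,K$ proves the lemma. ∎

### Proof of Theorem 3

Fix a strategy profile at which no user can gain more than $\varepsilon\ge0$. Along its play, define $y_i^r(w)$ and $J_i^r(w)$ by (6)–(8), separately for each weather state $w$.

For a user $i$ and a round $r$, consider the following deviation.

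1. Follow the original strategy through round $r-1$.
2. In round $r$, choose the subscriptions $y_i^r(w)$, and never change them again.
3. On each day with weather $w$, consume according to a plan attaining $g_i^r(y_i^r(w))$, using fresh private randomness.

Moves within a round are simultaneous. Hence nature's initial draw, the play before round $r$, and the others' choices in round $r$ have the same joint law as under the original profile. The same is then true of the weather sequence together with the variables $J_i^r(w)$. We make no assumption about how the others behave after round $r$.

Fix a day $t$. Condition on nature's initial draw and on all events before the day's valuations are drawn. Omit $w=w^t$, and write $y=y_i^r$ and $s=s_i^{r-1}$.

By (3), the later opening rounds cannot raise the deviator's fee. It is therefore at most
$$b_i^{r-1}+(p^{r-1}+\kappa\Delta_{-i}^r)\cdot(y-s)+\kappa|y-s|^2-\frac\sigma N|\Delta_{-i}^r+y-s|^2 . \tag{15}$$

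Let $G$ be the final total subscription. Let $Y$ be the others' total departure from their subscriptions on day $t$. By (3), the deviator's additional charge that day is at most
$$(\nabla C(G)+\kappa Y)\cdot(q_i^t-y)+\kappa|q_i^t-y|^2 .$$
By Assumption 2, $q_i^t-y$ is conditionally independent of $Y$, and its conditional mean is zero. The expected charge is thus at most $\kappa\,\mathbb E|q_i^t-y|^2$.

We also have
$$\mathbb E|q_i^t-y|^2+|y-s|^2=\mathbb E|q_i^t-s|^2 .$$
Together with (6), (8), and (15), this shows that her conditional expected surplus on day $t$ is at least $J_i^r(w^t)$.

The deviation gains at most $\varepsilon$. Under the original profile, it follows that
$$\mathbb EV_i^1\ge(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb EJ_i^r(w^t)-\varepsilon .$$
Sum over $i$ and average over $r$. Lemma 1 holds for every realization and every state, so it applies at $w^t$ however the weather is correlated with the types and signals. Since $\mathbb EW^*(\theta,w^t)=\mathbb EW^t$, we obtain
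$$\mathcal L_1\le\Lambda(K)+N\varepsilon .$$

For $\kappa=2L$ and $K=N$, we have $\Lambda(K)=(8+16/N)LD\le16LD$. For the second choice of parameters,
$$\Lambda(K)=\Big[1+N^{-1/2}+\tfrac{11}{2}\big(1+N^{-1/2}\big)^2N^{-1/2}\Big]LD .$$
This proves both special cases. ∎

### Proof of Theorem 4

Bills grow at most linearly in time, so all discounted sums converge. A deviation that starts on day $r$ leaves earlier payoffs unchanged. In equilibrium it therefore cannot increase $\mathbb EV_i^r$.

A user can repeat her consumption of day $r$ forever. By (3), this gives her at least $u_i^r$ on every later day, so $\mathbb EV_i^{r+1}\ge\mathbb Eu_i^r$. Since
$$V_i^r=(1-\delta)u_i^r+\delta V_i^{r+1},$$
we obtain $\mathbb EV_i^r\le\mathbb EV_i^{r+1}$. The first-best surplus is constant over time, so $\mathcal L_r$ is nonincreasing.

Now apply (6)–(8) with $s^r=q^r$ and $b^r=B^r$. Let user $i$ follow the equilibrium through day $r-1$, draw $q$ once from a plan attaining $g_i^r(y_i^r)$, and consume $q$ forever. By (3), her surplus on every day from $r$ on is at least
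$$v_i(q)-b_i^{r-1}-(p^{r-1}+\kappa\Delta_{-i}^r)\cdot(q-s_i^{r-1})-\kappa|q-s_i^{r-1}|^2+\frac\sigma N\big|\Delta_{-i}^r+q-s_i^{r-1}\big|^2 .$$
Given the past, her draw is independent of $\Delta_{-i}^r$. Jensen's inequality, applied to the last term, shows that the expectation over her draw is at least $J_i^r$. Thus $\mathbb EV_i^r\ge\mathbb EJ_i^r$.

Lemma 1 with $K=t$ now gives
$$\mathcal L_t\le\frac1t\sum_{r=1}^t\mathcal L_r\le\Lambda(t).$$
The bound on $\mathcal L_1$ follows because the first $t-1$ days have discounted weight $1-\delta^{t-1}$. ∎

### Proof of Proposition 3

Put $e_t=\mathbb E[W^t-\sum_iu_i^t]\ge0$. By Theorem 4, $\mathcal L_t$ decreases to a limit $\mathcal L_\infty\ge0$. Since $(1-\delta)e_t=\mathcal L_t-\delta\mathcal L_{t+1}$, we also have $e_t\to\mathcal L_\infty$.

By (5), one final change on day $t+1$ guarantees user $i$ the daily surplus
$$u_i^t+\max_{x:\,q_i^t+x\in X_i}\Big\{v_i(q_i^t+x)-v_i(q_i^t)-\nabla C(Q^t)\cdot x-c|x|^2\Big\}.$$
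Let $\mu$ be a first-best allocation and let $a\in(0,1]$. The maximum is at least its value at $x=a(\mu_i-q_i^t)$. Summing over users, and using concavity of the $v_i$ and convexity of $C$, gives
$$\mathcal L_{t+1}\le(1-a)e_t+a^2cD .$$
Letting $t\to\infty$ yields $\mathcal L_\infty\le acD$. Since $a$ is arbitrary, $\mathcal L_\infty=0$. ∎
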